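# Factorial Size of Exact Formulations for Complex Interval Semidefinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A real $n\times n$ linear matrix inequality (LMI) with interval coefficient matrices can be replaced by $2^{n-1}$ vertex LMIs once slack variables are introduced. For Hermitian matrices whose real and imaginary parts lie in intervals, the same device leaves $4^{n-1}(n-1)!$ LMIs. We ask whether further slack variables can remove the factorial, and show that they cannot. For an explicit problem with $2n^2$ decision variables, the smallest exact semidefinite formulation has size $n^{(1+o(1))n}$. Vertex enumeration is therefore worst-case optimal, to first order in the exponent, among all semidefinite formulations. The same argument gives the worst-case size $(q/n)^{(1+o(1))n}$ for real LMIs with linearly transformed $p\times q$ interval uncertainty whose right factor has fixed row directions, when $p\le q$, $q\ge n^2$ and $n\to\infty$. If the complex entries range over discs and $n$ is large, an exact formulation need not exist at all.

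**Keywords** Semidefinite optimization · Robustness · Interval matrices · Extension complexity

## 1 Introduction

Robust semidefinite optimization seeks a vector $x\in\mathbb R^m$ that minimizes a linear objective and satisfies the LMI

$$F(x)=F_0+\sum_{k=1}^m x_kF_k\preceq 0$$

for every admissible value of the $n\times n$ coefficient matrices [1]. When the entries range over independent intervals, it suffices to impose the LMI at the vertices of the uncertainty box. For real symmetric data, Calafiore and Dabbene [2] showed that $m$ slack variables reduce the number of vertex constraints from $2^{n(m+1)(n+1)/2}$ to $2^{n-1}$.

It is natural to ask how much more can be gained from slack variables. They could be numerous, could enter in any affine way, and could be subject to LMIs unrelated to any vertex. NP-hardness, which is invoked in [2] to explain the exponential growth, is conditional evidence and does not identify the rate of growth.

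In this paper we answer the question, to first order in the exponent, for complex interval data. In Sect. 2 we observe that the construction of [2] then produces $4^{n-1}(n-1)!$ LMIs. We show that, for every $\varepsilon>0$ and all large $n$, there is an instance whose robust feasible set has no exact semidefinite formulation of size less than $n^{(1-\varepsilon)n}$. Thus neither a size $2^{O(n)}$, as in the real case, nor a square-root saving is possible. The bound is unconditional. It follows from a result on real piecewise quadratic functions, which is proved in Sect. 3.

Finally, Sect. 4 applies that result to a subclass of the real LMIs with linearly transformed uncertainty considered in [2], and treats disc-valued entries.

### 1.1 Related Literature

The real vertex results of [2] build on Rohn [3] and Alamo et al. [4]. For a single Hermitian interval matrix, Hertz [5] gave a vertex test of cardinality $2^{(n^2+n-2)/2}$, and Shao and Hou [6] reduced it to $4^{n-1}(n-1)!$. Our upper bound only combines their vertex set with the slack variables of [2]. Kreinovich [7] proved that certain real vertex sets cannot be thinned out. Such minimality results do not cover formulations with slack variables.

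Lower bounds for arbitrary formulations rest on positive semidefinite rank [8, 9]. Lee, Raghavendra and Steurer [10] derived such bounds from lower bounds on sum-of-squares degree. Kothari and Lin [11] strengthened that connection, and Pelleriti and Pokutta [12] obtained bounds $2^{\Omega(N)}$ for Boolean problems in $N$ variables. These results leave a constant factor in the exponent undetermined. Moreover, Boolean problems in $O(n)$ variables cannot yield more than $2^{O(n)}$.

We use a smoothing lemma of [11], stated below, and the random restriction scheme of [10, 11]. Two further steps give the sharp exponent. The first is a version of that scheme that loses no constant factor (Lemma 3.4). The second is a quadratic inequality in $d$ integer variables that has no sum-of-squares certificate built from functions of $(1-\varepsilon)d$ variables (Lemmas 3.2 and 3.5). Boolean variables would not do, since degree $\lceil d/2\rceil$ always suffices for them [13].

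Several ideas in the proof have known sources. Differentiating a factorization at a generic point is due to Scheiderer [14]. Our lattice combines expander kernels [15] with the distance amplification of [16]. Our truncated Fourier functional is a lattice analog of those in [17, 18], and it is analyzed through a clustering property of overlap gap type [19].

### 1.2 Notations

$\mathbb S^n$ and $\mathbb H^n$ denote the real symmetric and the Hermitian matrices, and $\mathrm i=\sqrt{-1}$. Absolute values, signs and the relation $\le$ are entrywise, and $\odot$ is the entrywise product. The norm $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert norm, with inner product $\langle\cdot,\cdot\rangle$. We write $[b]=\{1,\dots,b\}$. Logarithms are natural.

## 2 Complex Interval SDPs

Let $F_k=\bar F_k+\Delta_k$, where $\bar F_k\in\mathbb H^n$ is given and $\Delta_k$ belongs to

$$\mathcal D_k=\{\Delta\in\mathbb H^n:\ |\operatorname{Re}\Delta|\le B_k,\ |\operatorname{Im}\Delta|\le C_k\}.$$

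Here $B_k,C_k\in\mathbb S^n$ are entrywise nonnegative and $C_k$ has zero diagonal. The robust constraint on $x\in\mathbb R^m$ is

$$F_0+\sum_{k=1}^m x_kF_k\preceq0,\qquad\forall\Delta_k\in\mathcal D_k,\quad k=0,\dots,m.\tag{1}$$

A *formulation of size $r$* of a set is a description of it as $\{x:\exists\,\xi,\ M(x,\xi)\succeq0\}$, where $M$ is an affine map into $\mathbb S^r$. The number of slack variables $\xi$ is unrestricted, and affine equations may be added at no cost. Several LMIs count with the sum of their orders, and a Hermitian LMI of order $n$ counts as $2n$.

**Problem 2.1** (Size of Exact Formulations) Determine the worst-case size of the smallest formulation of the set defined by (1).

### 2.1 Vertex Solution Approach

Put $\bar F(x)=\bar F_0+\sum_kx_k\bar F_k$ and $B(\xi)=B_0+\sum_k\xi_kB_k$, and define $C(\xi)$ likewise.

**Lemma 2.1** *Condition (1) holds if and only if*

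$$v^*\bar F(x)v+\langle B(|x|),|\operatorname{Re}vv^*|\rangle+\langle C(|x|),|\operatorname{Im}vv^*|\rangle\le0,\qquad\forall v\in\mathbb C^n.\tag{2}$$

*Proof* We have $v^*\Delta v=\langle\operatorname{Re}\Delta,\operatorname{Re}vv^*\rangle+\langle\operatorname{Im}\Delta,\operatorname{Im}vv^*\rangle$. Maximize over each uncertain parameter separately. □

Call $v$ generic if its entries are nonzero and no off-diagonal entry of $vv^*$ lies on the real or the imaginary axis. Let $\mathcal V^n$ be the set of pairs $(S,T)=(\operatorname{sign}\operatorname{Re}vv^*,\operatorname{sign}\operatorname{Im}vv^*)$ with $v$ generic.

**Proposition 2.1** (after [2, 6]) *The set $\mathcal V^n$ has $4^{n-1}(n-1)!$ elements, and (1) holds if and only if there is $\xi\in\mathbb R^m$ such that*

$$-\xi\le x\le\xi,\qquad\bar F(x)+S\odot B(\xi)+\mathrm i\,T\odot C(\xi)\preceq0,\quad\forall(S,T)\in\mathcal V^n.\tag{3}$$

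*This formulation has size $2\cdot4^{n-1}n!+2m$.*

*Proof* Normalize $\arg v_1=0$ and write $\arg v_j=\frac\pi2(k_j+\phi_j)$, with $k_j\in\mathbb Z_4$ and distinct $\phi_j\in[0,1)$. The quadrant of $v_j\bar v_l$ has index $k_j-k_l$ if $\phi_j>\phi_l$, and $k_j-k_l-1$ otherwise. Hence $(S,T)$ determines, and is determined by, $k_2,\dots,k_n$ and the ordering of $\phi_2,\dots,\phi_n$.

For $\xi=|x|$, the quadratic form of each matrix in (3) is at most the left side of (2). Equality holds when $(S,T)$ is the pattern of $v$. The claim follows because generic vectors are dense and the left side of (2) is nondecreasing in $|x|$. □

Consider now the instance with $m=2n^2$ whose variables are the coordinates of a triple $(F,B,C)$. The coordinates of $F\in\mathbb H^n$ carry no uncertainty. Each coordinate of $B$ or $C$ multiplies a matrix with zero nominal value and one uncertain parameter in $[-1,1]$. The robust feasible set is

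$$\mathcal K_n=\{(F,B,C):\ v^*Fv+\langle|B|,|\operatorname{Re}vv^*|\rangle+\langle|C|,|\operatorname{Im}vv^*|\rangle\le0,\ \forall v\in\mathbb C^n\}.$$

This instance is the hardest one. Substituting $(\bar F(x),B(\xi),C(\xi))$ in a formulation of $\mathcal K_n$ and adding $-\xi\le x\le\xi$ gives a formulation of (1).

### 2.2 A Lower Bound for All Formulations

For a nonnegative matrix $M$, let $\operatorname{rk}M$ be the least $r$ such that $M_{ij}=\langle P_i,Q_j\rangle$ with positive semidefinite $P_i,Q_j\in\mathbb S^r$. We use two standard facts [8, 9].

**(P1)** Let a set have a formulation of size $r$. Evaluate finitely many affine functions that are nonnegative on the set at finitely many of its points. The resulting matrix $M$ has $\operatorname{rk}M\le r+1$.

**(P2)** If $\operatorname{rk}M\le r$, the factors can be chosen with $\operatorname{tr}P_i\le r$ and $\operatorname{tr}Q_j\le\max M$. Consequently, the condition $\operatorname{rk}M\le r$ is preserved under limits.

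To see (P2), restrict to the span of the ranges of the $P_i$. Then apply a congruence taking the matrix of largest determinant in their convex hull to the identity.

The lower bound comes from a real model. For $b\ge2$, let $\mathcal T=\{6a+2,\,6a+4:a\in[b-1]\}$. Let $\mathcal P_{d,b}$ be the cone of nonnegative functions on $\mathbb R^d$ of the form

$$f(\theta)=\tilde\theta^\top A\tilde\theta-\sum_{i=1}^d\sum_{\tau\in\mathcal T}\gamma_{i\tau}|\theta_i-\tau|,\qquad\tilde\theta=(1,\theta),\quad A\in\mathbb S^{d+1},\quad\gamma_{i\tau}\ge0.\tag{4}$$

Let $r(d,b)$ be the supremum of $\operatorname{rk}\,[f_j(\theta^l)]_{j,l}$ over finite families $f_j\in\mathcal P_{d,b}$ and $\theta^l\in\mathbb R^d$.

**Lemma 2.2** *If $n\ge d+2b-2$, every formulation of $\mathcal K_n$ has size at least $r(d,b)-1$.*

*Proof* Fix finitely many $f\in\mathcal P_{d,b}$. By (P2), we may add a small positive multiple of $\|\tilde\theta\|^2$ to each of them. The quadratic part $A_2$ of each $f$ is then positive definite.

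For $\alpha>0$ and $u=(u_0,\dots,u_d)\in\mathbb C^{d+1}$, let $v(u)\in\mathbb C^n$ have the coordinates

$$v_i=u_0+\mathrm i\alpha u_i\quad(i\in[d]),\qquad v_\tau=(1+\mathrm i\alpha\tau)u_0\quad(\tau\in\mathcal T),$$

and zeros elsewhere. This linear map is injective, and

$$\alpha^{-1}\operatorname{Im}(v_i\bar v_\tau)=\operatorname{Re}(u_i\bar u_0)-\tau|u_0|^2+\alpha\tau\operatorname{Im}(u_i\bar u_0).$$

Consider the function

$$f_\alpha(u)=u^*Au-\alpha^{-1}\sum_{i,\tau}\gamma_{i\tau}|\operatorname{Im}(v_i\bar v_\tau)|.$$

As $\alpha\to0$, it converges uniformly on the unit sphere. The limit equals $f(\theta)+y^\top A_2y$ at $u=(1,\theta+\mathrm iy)$, and $u'^*A_2u'$ at $u=(0,u')$. By homogeneity, the limit is positive on the sphere. Fix $\alpha$ so small that all our functions $f_\alpha$ are positive there.

Put $C_{i\tau}=C_{\tau i}=\gamma_{i\tau}/(2\alpha)$, with the other entries of $C$ zero, and choose $F\in\mathbb H^n$ with $v(u)^*Fv(u)=-u^*Au$. Subtract from $F$ a large multiple of the projector onto the orthogonal complement of the range of $v(\cdot)$. By compactness, $(F,0,C)\in\mathcal K_n$.

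For $v=v(\tilde\theta)$, the linear function $(F,B,C)\mapsto-v^*Fv-\langle C,|\operatorname{Im}vv^*|\rangle$ is nonnegative on $\mathcal K_n$. Its value at the point just constructed is $f(\theta)$. Now apply (P1). □

The next result is proved in Sect. 3.

**Theorem 2.1** (Rank of the Real Model) *For every $\varepsilon>0$ there is $d_0$ such that $r(d,b)\ge b^{(1-\varepsilon)d}$ whenever $d\ge d_0$ and $b\ge\sqrt d$.*

It yields our main result.

**Theorem 2.2** (Optimality of Vertex Enumeration) *As $n\to\infty$, the smallest formulation of $\mathcal K_n$ has size $n^{(1+o(1))n}$.*

*Proof* Proposition 2.1 gives the upper bound. For the lower bound, fix a small $\varepsilon>0$ and take $b=\lfloor\varepsilon n/2\rfloor$ and $d=n-2b$. For large $n$, Lemma 2.2 and Theorem 2.1 give a size of at least $(\varepsilon n/3)^{(1-\varepsilon)^2n}-1$. Since $\varepsilon$ is arbitrary, the claim follows. □

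*Remark 2.1* (Scope) The proof uses only $B=0$, so uncertain imaginary parts already force the factorial. It does use uncertainty in the matrices that multiply the decision variables. Nothing is claimed for problems in which only $F_0$ is uncertain.

## 3 Proof of the Rank Bound

A Hilbert space valued function of $d$ variables is called *$D$-local* if it is a finite sum of bounded functions, each depending on at most $D$ variables. We show that a small value of $r(d,b)$ would provide $(1-\varepsilon)d$-local certificates for certain lattice inequalities, and then that such certificates do not exist.

Throughout, $0<\varepsilon<1/10$ is fixed. Constants $c_1,c_2,\dots$ do not depend on $d$ or $b$.

### 3.1 Integer Tables

For a table $W\in\mathbb Z^{d\times b}$ and $a\in[b]^d$, put $W_a=(W_{1a_1},\dots,W_{da_d})$.

**Lemma 3.1** *Let $\Pi$ be an orthogonal projector in $\mathbb R^d$, let $t=\Pi t$, and suppose that $g(w)=\|\Pi w+t\|^2-c$ is nonnegative on $\mathbb Z^d$. Let $\Pi$ be constant on $\mathcal F\subseteq[b]^d$. Then, for any finite family of tables,*

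$$\operatorname{rk}\,[g(W_a)]_{W,\ a\in\mathcal F}\le(1+d^2b)\,r(d,b).$$

*Proof* Put $r=r(d,b)$, which we may assume finite, and $\Theta=[0,6b+6]^d$. By (P2) and Tychonoff's theorem, there are positive semidefinite $P_f,Q_\theta\in\mathbb S^r$ with

$$f(\theta)=\langle P_f,Q_\theta\rangle,\qquad\operatorname{tr}P_f\le r,$$

for all $\theta\in\Theta$ and all $f\in\mathcal P_{d,b}$ bounded by one on $\Theta$.

The pairs $(f,P_f)$ span a finite-dimensional space, so finitely many of these equations imply the rest. We can therefore choose $Q_\theta$ semialgebraically in $\theta$ [20]. Then $G(\theta)=Q_\theta^{1/2}$ is differentiable almost everywhere. Fix $\theta^0$ with $\|\theta^0\|_\infty<1/100$ such that $G$ is differentiable at $6a+\theta^0$ for every $a\in[b]^d$.

Let $1/\eta$ be a large integer. Given $W$, define continuous functions $u_i$ on $\mathbb R$ as follows. For $l\in[b]$, put

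$$u_i(z)=(z-6l-\theta^0_i-\eta W_{il})^2\qquad\text{on }[6l-2,\,6l+2],$$

with the first and the last interval extended to infinity. On each remaining gap, let $u_i(z)-z^2$ be affine.

If $\theta_i^0+\eta W_{il}$ were always zero, $u_i$ would equal $(z-6l-3)^2+3$ on the gaps, and its derivative would jump by $-6$ at each point of $\mathcal T$. The perturbations are smaller than $1/50$, so the jumps remain negative and $u_i\ge2$ on the gaps. In particular, $u_i(z)\ge\operatorname{dist}(z,\theta_i^0+\eta\mathbb Z)^2$ for all $z$.

Fix $a^0\in\mathcal F$. The function

$$f(\theta)=\sum_iu_i(\theta_i)+\|\Pi(\theta-\theta^0-6a^0)+\eta t\|^2-\eta^2c/2$$

has the form (4). To check that it is nonnegative, write $\theta=\theta^0+6a^0+\eta y$ and let $w\in\mathbb Z^d$ be nearest to $y$. Then

$$f(\theta)\ge\eta^2\big(\|y-w\|^2+\|\Pi y+t\|^2-c/2\big)\ge\eta^2g(w)/2\ge0.$$

Moreover, $f\le\mu$ on $\Theta$ for some $\mu$ independent of $\eta$.

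For $a\in\mathcal F$ and $y=W_a-\frac12(\Pi W_a+t)$, substitution gives $f(6a+\theta^0+\eta y)=\eta^2g(W_a)/2$. The matrices $P_{f/\mu}$ are bounded, so a first-order expansion of $G$ yields

$$g(W_a)=\lim_{\eta\to0}2\mu\,\Big\|P_{f/\mu}^{1/2}\Big(\eta^{-1}G(6a+\theta^0)+\sum_iy_i\,\partial_iG(6a+\theta^0)\Big)\Big\|^2.$$

Each $y_i$ is a linear combination of the $db$ indicators of the events $a_j=l$, with coefficients independent of $a$. The matrix inside the norm is thus a product $U_WV_a$ with inner dimension $(1+d^2b)r$. Since $\|UV\|^2=\langle U^\top U,VV^\top\rangle$, the claim follows from (P2). □

### 3.2 A Lattice with a Deep Hole

**Lemma 3.2** *There are an integer $\Lambda\ge1/\varepsilon$ and constants $\vartheta,\kappa,c_1>0$ with the following property. For every large $N$ and $d=\Lambda N$, there is a rational subspace $V\subset\mathbb R^d$, with orthogonal projector $\Pi$ and lattice $\Gamma=\Pi\mathbb Z^d$, such that:*

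1. *for every $b$, the map $\Pi$ takes at most $(c_1b)^N$ values on $[b]^d$;*
2. *every nonzero $y\in V$ has at most $\varepsilon^2d/8$ coordinates with $|y_i|\le\vartheta\|y\|_1/d$;*
3. *there is $t_0\in V$ such that $\|u\|^2\ge\kappa d$ for all $u\in t_0+\Gamma$.*

*Proof* We use the null space property of expanders [15]. There are absolute constants $\mu,c_2>0$ and, for every large $N$, a $0/1$ matrix $H$ with $N$ columns, at most $N/2$ rows and at most $c_2N$ ones, such that

$$\|z_S\|_1\le\tfrac12\|z\|_1,\qquad\forall z\in\ker H,\quad|S|\le\mu N.$$

Hence every nonzero $z\in\ker H$ has more than $\mu N$ coordinates of modulus at least $\|z\|_1/(4N)$. Call these coordinates large.

Choose permutations $\pi_1,\dots,\pi_\ell$ of $[N]$ such that, for each set $S$ with $|S|\ge\mu N$, all but $\varepsilon^2N/16$ indices $l$ have $\pi_j(l)\in S$ for some $j$. Random permutations fail with probability at most $4^N(1-\mu)^{\ell\varepsilon^2N/16}$, so a constant $\ell$ suffices.

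Put $Z=\lceil16/\varepsilon^2\rceil$ and $\Lambda=Z^\ell$. Index the coordinates of $\mathbb R^d$ by $(l,\omega)\in[N]\times\{0,\dots,Z-1\}^\ell$, and define

$$(Jz)_{l,\omega}=\sum_{j=1}^\ell\omega_jz_{\pi_j(l)},\qquad V=J\ker H.$$

The integer matrix $J$ is injective, and its row and column sums are at most $c_3=\ell Z\Lambda$. The vector $\Pi a$ is determined by $J^\top a$, which proves item 1.

Let $y=Jz$ with $0\ne z\in\ker H$. Suppose that $z_{\pi_j(l)}$ is large, and fix the entries of $\omega$ other than $\omega_j$. At most one value of $\omega_j$ gives $|y_{l,\omega}|<\|z\|_1/(8N)$. So at most $\varepsilon^2d/16+d/Z\le\varepsilon^2d/8$ coordinates of $y$ are this small. Since $\|y\|_1\le c_3\|z\|_1$, item 2 holds with $\vartheta=1/(9c_3)$.

The integer points of a rational subspace and of its orthogonal complement form lattices of equal determinant. Hadamard's inequality for the rows of $H$ therefore gives $\det(\ker H\cap\mathbb Z^N)\le\mathrm e^{c_2N}$. Hence $\det(V\cap\mathbb Z^d)\le(c_3\mathrm e^{c_2})^N$.

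The lattice $\Gamma$ is dual to $V\cap\mathbb Z^d$, and $M=\dim V\ge N/2$. Thus $\det\Gamma\ge c_4^{-M}$. A ball of radius $\sqrt{\kappa d}$ in $V$ has volume at most $(4\pi\mathrm e\kappa\Lambda)^{M/2}$. For small $\kappa$, its translates by $\Gamma$ cannot cover $V$, which proves item 3. □

The objects of Lemma 3.2 are fixed for the rest of this section.

### 3.3 From Small Rank to Local Certificates

On a cube of signs, let $T_\rho$ be the operator that averages over independent flips of probability $(1-\rho)/2$. For a matrix-valued function $G$ with Fourier coefficients $\hat G(\alpha)$, put $I_p(G)=\sum_\alpha|\alpha|^p\|\hat G(\alpha)\|^2$.

**Lemma 3.3** (Kothari and Lin [11, Lemma 3.3]) *Let $Q$ be a function on a cube whose values are positive semidefinite $r\times r$ matrices with eigenvalues at most $\lambda$. For every $\rho\in(0,1)$ and every integer $p\ge2$, there is a matrix-valued function $G$ with $T_\rho Q=GG^\top$ and*

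$$I_p(G)\le r\lambda\Big(\frac{c_0\,p\log^2p}{\log(1/\rho)}\Big)^p,$$

*where $c_0$ is an absolute constant.*

Fix an even $k$ and $\rho\in(0,1)$, and let $\mathcal B=\{-k/2,\dots,k/2\}^d$. For $w\in\mathcal B$, write each $w_i$ as half the sum of $k$ signs, and flip each sign with probability $(1-\rho)/2$. Call the resulting vector $w'$, and put $g_\rho(w)=\mathbb E\,g(w')$.

**Lemma 3.4** *Let $d$ be large in terms of $\varepsilon,k,\rho$, and let $b\ge\sqrt d$. Let $\mathcal F\subseteq[b]^d$ have at least $b^d(c_1b)^{-N}$ elements, and let $0\le g\le\bar g$ on $\mathcal B$. Suppose that, over the tables with entries in $\{-k/2,\dots,k/2\}$,*

$$\operatorname{rk}\,[g(W_a)]_{W,\ a\in\mathcal F}\le b^{(1-3\varepsilon)d}.$$

*Then $g_\rho+2^{-d}\bar g=\|h\|^2$ on $\mathcal B$ for some $(1-\varepsilon)d$-local function $h$.*

*Proof* Encode each entry of $W$ by $k$ signs, and let $s$ collect all $dbk$ signs. By (P2), $g(W_a)=\langle P_a,Q(s)\rangle$ with factors of order $r\le b^{(1-3\varepsilon)d}$ that satisfy $\operatorname{tr}P_a\le r$ and $\operatorname{tr}Q(s)\le\bar g$.

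Apply Lemma 3.3 with $p=d\lceil\log b\rceil$, and put $D=\lfloor(1-\varepsilon)d\rfloor+1$. We have $\sum_\alpha\|\hat G(\alpha)\|^2=\mathbb E\operatorname{tr}Q\le\bar g$, as well as $r^{1/p}\le\mathrm e$ and $p\le b^3$. Hölder's inequality gives

$$I_D(G)\le\bar g^{\,1-D/p}\,I_p(G)^{D/p}\le\bar g\,(c_5\,d\log^3b)^D.$$

Call a set $\alpha$ of signs *high* for $a$ if it meets at least $D$ of the $d$ entries selected by $a$. For $a$ uniform in $[b]^d$, this happens with probability at most

$$\frac{(|\alpha|/b)^D}{D!}\le\Big(\frac{2\mathrm e|\alpha|}{db}\Big)^D.$$

For $a$ uniform in $\mathcal F$, the probability grows at most by the factor $(c_1b)^N$, where $N\le\varepsilon d$. Hence some $a\in\mathcal F$ satisfies

$$\sum_{\alpha\text{ high}}\|P_a^{1/2}\hat G(\alpha)\|^2\le r\,(c_1b)^N\Big(\frac{2\mathrm e}{db}\Big)^DI_D(G)\le\bar g\Big(\frac{c_6\log^3b}{b^\varepsilon}\Big)^d=:\bar g\,\eta^2.$$

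Since $b\ge\sqrt d$, the number $\eta$ tends to zero faster than any exponential in $d$.

Regard $P_a^{1/2}G$ as a function of the $d$ selected groups of $k$ signs, with values in the $L^2$ space of the other signs. Its squared norm is $g_\rho(W_a)$. Deleting the high coefficients leaves a $(1-\varepsilon)d$-local function $h^0$, and changes the values by at most $2^{dk/2}\eta\sqrt{\bar g}$. The Fourier coefficients of $g_\rho-\|h^0\|^2$ therefore have absolute sum at most $3\cdot2^{dk}\eta\bar g\le2^{-d}\bar g$.

Every character $\chi$ is a product $\chi'\chi''$ of two characters, each involving at most $\lceil d/2\rceil$ groups, and $1\pm\chi=\frac12(\chi'\pm\chi'')^2$. So $g_\rho+2^{-d}\bar g-\|h^0\|^2$ is a sum of squares of $\lceil d/2\rceil$-local functions. Append these to $h^0$, and fix one encoding for each value of each variable. □

### 3.4 Failure of Local Certificates

**Lemma 3.5** *There is an even, rapidly decreasing $\psi:\mathbb Z\to\mathbb R$ with $\sum\psi^2=1$, depending only on $\varepsilon$, such that the following holds for large $d$. Put $\Psi(w)=\prod_i\psi(w_i)$. Let $h_t$, $t\in t_0+\Gamma$, be $(1-\varepsilon)d$-local functions on $\mathbb Z^d$ with $\sup_{t,w}\|h_t(w)\|/(1+\|t\|)<\infty$. If*

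$$\sum_{w\in\mathbb Z^d}\Psi(w)^2\,\|h_{u-\Pi w}(w)\|^2=\|u\|^2-c,\qquad\forall u\in t_0+\Gamma,\tag{5}$$

*then $c<\kappa d/4$.*

*Proof* Suppose that $c\ge\kappa d/4$. Put $M=\dim V$ and $|y|_*=\|y\|_1/d$, so that $|y|_*\le\|y\|/\sqrt d$. Distances refer to $|\cdot|_*$ unless they are called Euclidean. Define

$$K=\lceil2/\varepsilon\rceil,\qquad R_0=\frac{\varepsilon^2}8,\qquad R=\frac{R_0}{10K},\qquad\sigma=\frac\kappa8,\qquad\beta=\frac{\sigma R^2}8.$$

Let $\Omega\subset V$ be the Euclidean ball of radius $R\sqrt d/10$ centered at zero, and let $\Gamma^\perp=2\pi(V\cap\mathbb Z^d)$. By item 2 of Lemma 3.2, nonzero elements of $\Gamma^\perp$ satisfy $|y|_*\ge1$.

Let $\delta>0$ be a small constant, fixed in Step 1, and put $\delta_1=2\delta/\vartheta\le R/10$. Take for $\psi$ the normalized Fourier coefficients of a smooth, real, even function on the circle supported in $[-\delta,\delta]$.

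*Step 1: Clusters of frequencies.* Call a real number *good* if it lies within $\delta$ of $2\pi\mathbb Z$. For $\xi\in\mathbb R^d$, define

$$Y_\xi=\{y\in V:\ \xi+y\text{ has at least }\varepsilon d\text{ good coordinates}\},\qquad X_\xi=Y_\xi+\Omega.$$

Let two points of $Y_\xi$ have a difference $y$ with $\delta_1\le|y|_*\le R_0$. A coordinate that is good for both has either $|y_i|\le2\delta\le\vartheta|y|_*$ or $|y_i|\ge1$. Each alternative occurs at most $\varepsilon^2d/8$ times.

Thus $Y_\xi$ cannot contain $K$ points with all mutual distances in $[\delta_1,R_0]$. Otherwise their sets of good coordinates would have a union of size at least

$$K\varepsilon d-\binom K2\frac{\varepsilon^2d}4>d.$$

It follows that each subset of $Y_\xi$ of diameter at most $R_0$ is covered by fewer than $K$ balls of radius $\delta_1$.

Link two points of $X_\xi$ if their distance is at most $R$, and call the resulting connected classes *clusters*. Fix $y_0\in X_\xi$. The points of $X_\xi$ within $R_0/4$ of $y_0$ are covered by fewer than $K$ translates of $\{y\in V:|y|_*\le\delta_1\}+\Omega$, a set of diameter at most $R$. A chain from $y_0$ through these points therefore ends within $2KR=R_0/5$ of $y_0$. One more link cannot take it beyond $R_0/4$. Hence the whole cluster of $y_0$ is covered by those translates.

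We next bound its volume. Round the coordinates of a vector with $|y|_*\le\delta_1$ towards zero, to multiples of $\sqrt{\delta_1}$. This moves the vector by at most $\sqrt{\delta_1d}$ in Euclidean norm. For any $\lambda\in(0,1)$, the number of possible results is at most

$$\lambda^{-\sqrt{\delta_1}d}\Big(\frac{1+\lambda}{1-\lambda}\Big)^d.$$

Each translate is thus covered by that many Euclidean balls of radius $(R/10+\sqrt{\delta_1})\sqrt d$. Each ball meets $V$ in volume at most $(1+10\sqrt{\delta_1}/R)^M\operatorname{vol}\Omega$. Choosing first $\lambda$ and then $\delta$ small, we obtain

$$\operatorname{vol}U\le K\mathrm e^{\beta d}\operatorname{vol}\Omega\qquad\text{for every cluster }U.\tag{6}$$

*Step 2: A window.* Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,\mathrm e^{-\beta/2}]$ and to zero on $[1,\infty)$. Let $\nu$ be the probability density on $V$ proportional to $\chi(10\|y\|/(R\sqrt d))$. It is supported in $\Omega$, and $\int\|\nabla\nu\|^2\le\mathrm e^{\beta d}/\operatorname{vol}\Omega$ for large $d$. Put

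$$\varphi(u)=\int_V\nu(y)\mathrm e^{\mathrm i\langle y,u\rangle}dy,\qquad f(u)=(\|u\|^2-c)\varphi(u)^2,\qquad\hat f(z)=\int_Vf(u)\mathrm e^{-\mathrm i\langle z,u\rangle}du.$$

The function $\varphi$ is real and rapidly decreasing, and $\hat f$ is supported in $2\Omega$. By Plancherel's theorem,

$$\hat f(0)\le(2\pi)^M\mathrm e^{\beta d}/\operatorname{vol}\Omega.\tag{7}$$

Let $\mathbf u$ be a centered Gaussian vector in $V$ with covariance $\sigma I$. Then

$$\mathbb E\big[(\|\mathbf u\|^2-c)\,\mathrm e^{\mathrm i\langle z,\mathbf u\rangle}\big]=(\sigma M-\sigma^2\|z\|^2-c)\,\mathrm e^{-\sigma\|z\|^2/2}.$$

Since $\varphi^2$ is an average of such characters with $z\in2\Omega$, we get

$$\mathbb Ef(\mathbf u)\le-\frac{\kappa d}8\,\mathrm e^{-\sigma R^2d/50}.\tag{8}$$

*Step 3: The certificate in frequency space.* For $y\in V$, define the absolutely convergent series

$$\Phi_\xi(y)=\sum_{u\in t_0+\Gamma}\ \sum_{w\in\mathbb Z^d}\varphi(u)\Psi(w)h_{u-\Pi w}(w)\,\mathrm e^{-\mathrm i\langle y,u\rangle-\mathrm i\langle\xi,w\rangle}.$$

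We claim that $\Phi_\xi$ vanishes outside $X_\xi$. Substitute $u=t+\Pi w$. The terms with a given $t$ sum to

$$\int_\Omega\nu(y')\,\mathrm e^{\mathrm i\langle y'-y,t\rangle}\sum_w\Psi(w)h_t(w)\,\mathrm e^{-\mathrm i\langle\xi+y-y',w\rangle}\,dy'.$$

Each summand of the local function $h_t$ is independent of at least $\varepsilon d$ variables. Summing over one such variable gives zero, unless the corresponding coordinate of $\xi+y-y'$ is good. The inner sum therefore vanishes unless $y-y'\in Y_\xi$, which proves the claim.

The function $y\mapsto\langle\Phi_\xi(y+z),\Phi_\xi(y)\rangle$ is $\Gamma^\perp$-periodic. Let $\operatorname{Av}$ denote the average over $y\in V/\Gamma^\perp$ and $\xi\in[0,2\pi]^d$. Parseval's identity, (5) and Poisson summation give, for $|z|_*\le R$,

$$\operatorname{Av}\langle\Phi_\xi(y+z),\Phi_\xi(y)\rangle=\sum_{u\in t_0+\Gamma}f(u)\mathrm e^{-\mathrm i\langle z,u\rangle}=\frac{\hat f(z)}{\det\Gamma}.\tag{9}$$

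The other terms of the Poisson sum vanish, because no nonzero translate of $z$ by $\Gamma^\perp$ lies in $2\Omega$. Multiplying by a Gaussian and integrating over $z\in V$, we obtain

$$\operatorname{Av}\int_{|z|_*\le R}\mathrm e^{-\sigma\|z\|^2/2}\langle\Phi_\xi(y+z),\Phi_\xi(y)\rangle\,dz=\frac{(2\pi)^M}{\det\Gamma}\,\mathbb Ef(\mathbf u).\tag{10}$$

*Step 4: Positivity on clusters.* Fix $\xi$. Clusters are bounded, so $\Gamma^\perp$ permutes them freely. The integral over $y\in V/\Gamma^\perp$ in (10) can thus be taken over one cluster $U$ from each orbit. Points at distance at most $R$ lie in the same cluster, so $U$ contributes

$$\iint_{y,y'\in U,\ |y'-y|_*\le R}\mathrm e^{-\sigma\|y'-y\|^2/2}\langle\Phi_\xi(y'),\Phi_\xi(y)\rangle\,dy'\,dy.$$

Without the distance restriction this integral is nonnegative, since the Gaussian kernel is positive definite. On the omitted pairs the kernel is at most $\mathrm e^{-\sigma R^2d/2}$. By the Cauchy–Schwarz inequality, the contribution is at least

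$$-\mathrm e^{-\sigma R^2d/2}\operatorname{vol}U\int_U\|\Phi_\xi\|^2.$$

Sum over the clusters and average over $\xi$. Using (6), then (9) with $z=0$, and then (7), we obtain from (10)

$$\mathbb Ef(\mathbf u)\ge-K\mathrm e^{(2\beta-\sigma R^2/2)d}=-K\mathrm e^{-\sigma R^2d/4}.$$

This contradicts (8) for large $d$. □

### 3.5 Completion of the Proof

*Proof of Theorem 2.1* Let $w$ be random with law $\Psi^2$. Clip each coordinate to $[-k/2,k/2]$, and apply the noise of Sect. 3.3 to obtain $w'$. The coordinates of $w'-w$ are independent and, by symmetry, have mean zero. Choose first $k$ large and then $\rho$ close to one, so that their variance is at most $\kappa/2$. These choices depend only on $\varepsilon$.

Let $d=\Lambda N$ be large and $b\ge\sqrt d$, and suppose that

$$(1+d^2b)\,r(d,b)\le b^{(1-3\varepsilon)d}.\tag{11}$$

Let $\mathcal F$ be a largest level set of $\Pi$ on $[b]^d$. By Lemma 3.2, it has at least $b^d(c_1b)^{-N}$ elements. For each $t\in t_0+\Gamma$, the function $g(w)=\|\Pi w+t\|^2-\kappa d$ is nonnegative on $\mathbb Z^d$. On $\mathcal B$ it is at most $\bar g=2\|t\|^2+k^2d$.

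Lemmas 3.1 and 3.4 provide a $(1-\varepsilon)d$-local function $h_t$ with $\|h_t\|^2=g_\rho+2^{-d}\bar g$. Extend it to $\mathbb Z^d$ by clipping. It is still local and satisfies the growth condition of Lemma 3.5. For $u\in t_0+\Gamma$,

$$\begin{aligned}\mathbb E\,\|h_{u-\Pi w}(w)\|^2&=\mathbb E\,\|u+\Pi(w'-w)\|^2-\kappa d+2^{-d}\big(2\,\mathbb E\,\|u-\Pi w\|^2+k^2d\big)\\&=(1+2^{1-d})\|u\|^2-c',\end{aligned}$$

where $c'$ does not depend on $u$ and $c'\ge\kappa d/2-o(1)$. After rescaling all the $h_t$, this is (5) with $c\ge\kappa d/4$, contrary to Lemma 3.5. Hence (11) is false.

Finally, $r(d,b)$ is nondecreasing in $d$, and $1+d^2b\le b^6$. Rounding $d$ down to a multiple of $\Lambda$ gives $r(d,b)\ge b^{(1-5\varepsilon)d}$ for all large $d$. Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

## 4 SDPs with Other Interval Uncertainty

### 4.1 Linearly Transformed Real Uncertainty

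Theorem 3.1 of [2] replaces the real robust LMI of order $n$

$$\bar F(x)+L\Delta R(x)+R(x)^\top\Delta^\top L^\top\preceq0,\qquad\forall\Delta\in\mathbb R^{p\times q},\quad|\Delta|\le B,\tag{12}$$

by $2^{p+q-1}$ vertex LMIs. We say that the rows have *fixed directions* if $R(x)=\operatorname{diag}(s(x))R_0$, with $s$ affine and $R_0$ constant.

**Corollary 4.1** *Let $n\to\infty$, with $q\ge n^2$ and $1\le p\le q$. Among the constraints (12) with fixed row directions, the worst-case size of the smallest formulation is $(q/n)^{(1+o(1))n}$.*

*Proof* As shown in [2], condition (12) is equivalent to

$$v^\top\bar F(x)v+2|L^\top v|^\top B\,|R(x)v|\le0,\qquad\forall v\in\mathbb R^n.$$

Introduce slack variables $\xi\ge|s(x)|$ and argue as in Proposition 2.1. One LMI is needed for each pair of opposite cells of the hyperplane arrangement given by the columns of $L$ and the rows of $R_0$. There are at most $\sum_{i<n}\binom{p+q-1}i$ such pairs [21], which gives the upper bound.

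For the lower bound, take $d=n-1$ and $b=\lfloor q/(2n)\rfloor$, and write $v=(v_0,\dots,v_d)$. Let $L$ have one nonzero column, which selects $v_0$. Let the nonzero rows of $R_0$ be the forms $v_i-\tau v_0$, for $i\in[d]$ and $\tau\in\mathcal T$. Let all entries of $B$ equal one, and take $(\bar F,s)$ as the decision variables.

By homogenization, each function (4) in $\mathcal P_{d,b}$ gives a feasible point $(-A,\gamma/2)$. The linear function $-\tilde\theta^\top\bar F\tilde\theta-2\sum s_{i\tau}|\theta_i-\tau|$ is nonnegative on the feasible set and equals $f(\theta)$ at that point. Apply (P1) and Theorem 2.1. □

### 4.2 Disc-Valued Entries

Suppose that each complex entry is bounded in modulus, that is, $|\Delta|\le B$. The maximum of $v^*\Delta v$ is then $|v|^\top B|v|$, and the analog of $\mathcal K_n$ is

$$\mathcal K_n^\circ=\{(F,B)\in\mathbb H^n\times\mathbb S^n:\ v^*Fv+|v|^\top|B|\,|v|\le0,\ \forall v\in\mathbb C^n\}.$$

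**Theorem 4.1** *For all sufficiently large $n$, the set $\mathcal K_n^\circ$ has no formulation of any size.*

*Proof* Scheiderer [14] proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no formulation. Apply this to the torus $|\zeta_1|=|\zeta_2|=1$, and let $D\ge1$ bound the degree of the polynomial map. We encode the torus by a planar linkage.

Consider $u=(u_\alpha)$, indexed by $\alpha\in\{0,\dots,D\}^2$, and the equations

$$|u_\alpha|=|u_0|,\qquad|u_{\alpha+e}-c\,u_\alpha|=|u_e-c\,u_0|,\qquad c\in\{1,\mathrm i\},$$

where $e$ is one of the two unit indices and $\alpha+e$ is in range. A complex number is determined by its distances from $0$, $1$ and $\mathrm i$. Hence the solutions are exactly $u_\alpha=u_0\zeta^\alpha$, with $\zeta$ on the torus.

Write the equations as $|v_j|=|v'_j|$, where $v_j,v_j'$ are linear forms in $u$. For large $n$, these forms, padded with zeros, define an injective linear map $u\mapsto v\in\mathbb C^n$. Let $\mathcal R$ be its range, and put

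$$E(v)=\sum_j(|v_j|-|v_j'|)^2+\operatorname{dist}(v,\mathcal R)^2=v^*A_0v-|v|^\top B_0|v|.$$

Here $B_0\ge0$. The function $E$ is nonnegative and vanishes exactly on the multiples of the points $v(\zeta)$ that correspond to $u=(\zeta^\alpha)$.

Let $\mathcal N$ be the cone of trigonometric polynomials $\zeta\mapsto v(\zeta)^*Av(\zeta)$ with $A\in\mathbb H^n$ and $(-A-\lambda A_0,\lambda B_0)\in\mathcal K_n^\circ$ for some $\lambda\ge0$. All its elements are nonnegative on the torus. By compactness, it contains every strictly positive trigonometric polynomial of degree at most $D$ in each variable.

If $\mathcal K_n^\circ$ had a formulation, so would $\mathcal N$ and its dual cone. That dual is the cone generated by the evaluations at points of the torus. Scheiderer's set is a linear image of one of its affine sections, a contradiction. □

## 5 Conclusions

For complex interval SDPs with rectangular intervals, $m$ slack variables and $4^{n-1}(n-1)!$ vertex LMIs give an exact formulation. We have shown that, in the worst case, no choice of slack variables improves its size by more than a factor $n^{o(n)}$. A corresponding statement holds for real linearly transformed uncertainty with fixed row directions, when $p\le q$ and $q\ge n^2$. With disc-valued entries and large $n$, exact formulations may fail to exist.

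The results are asymptotic, and we have not estimated the dimensions at which they take effect. They also leave open whether the base $2$ in the real vertex count $2^{n-1}$ is optimal among all formulations.
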